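\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\scal}[2]{\left\langle #1\mid #2\right\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\newtheorem{problem}{Problem}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{FISTA under strong convexity of the sum:\\
Lyapunov functions and optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard linear rate of FISTA for minimizing $f+h$ depends on the sum
of the strong convexity moduli of $f$ and $h$. We replace this quantity by
the modulus $\sigma$ of $f+h$, which is never smaller and can be positive
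when both moduli vanish. For a new constant inertial parameter, an
autonomous Lyapunov function decreases at a rate that is strictly better
than the standard one for all values of the constants. Let
$\kappa=\sigma/L$, where $L$ is the Lipschitz constant of $\nabla f$. We
obtain the rate $1/(1+\sqrt{2\kappa})$ with step-size $1/L$, and the rate
$1-\sqrt{8\kappa/3}+O(\kappa^{3/4})$ with a step-size close to $4/(3L)$.
No choice of constant parameters guarantees a rate below
$1-\sqrt{8\kappa/3}-5\kappa$. Finally, a constant-inertia method with the
same cost per iteration has rate at most $1-2\sqrt\kappa+5\kappa$, which
is within $4\kappa$ of the lower bound for all deterministic first-order
methods. Thus, to leading order, strong convexity of the sum is as useful
as strong convexity of a summand.
\end{abstract}

\section{Introduction}
We study inertial algorithms with constant parameters for the problem
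\begin{equation}\label{e:base}
\min_{x\in\HH}F(x):=f(x)+h(x)
\end{equation}
on a real Hilbert space $\HH$. Both functions are convex, $\nabla f$ is
$L$-Lipschitz continuous, and $h$ is proper and lower semicontinuous. The
best known of these algorithms is the stationary form of the method of
Beck and Teboulle \cite{BT},
\begin{equation}\label{e:fista}\tag{FISTA}
(\forall k\in\NN)\quad
\begin{cases}
x_{k+1}=\prox_{\gamma h}(y_k-\gamma\nabla f(y_k))\\
y_{k+1}=x_{k+1}+\alpha(x_{k+1}-x_k).
\end{cases}
\end{equation}
All rates below refer to function values or to squared distances.

Suppose that $f$ is $\mu$-strongly convex and $h$ is $\rho$-strongly
convex. Brice\~no-Arias \cite[Theorem~3.1]{BA} proved that, for
$\gamma=1/L$ and $\alpha=(1-\sqrt{q_0})/(1+\sqrt{q_0})$, an autonomous
Lyapunov function decreases at the rate
\begin{equation}\label{e:old}
1-\sqrt{q_0},\qquad\text{where}\quad q_0=\frac{\mu+\rho}{L+\rho}.
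\end{equation}
The same rate appears in \cite[Theorem~4.10]{CP} for variable inertia and
in \cite[Theorem~10.42]{Beck} for $\rho=0$. Other values of $\alpha$ are
treated in \cite{LW}.

Sharper results are known when $h=0$. For the above parameters, the exact
rate is $1-\frac43\sqrt{q_0}+o(\sqrt{q_0})$, by the upper bound of Gannot
\cite{Gan} and the lower bound of Pokutta and Stellato \cite{PS}.
Pasechnyuk-Vilensky and Tak\'a\v{c} \cite{PT} showed that the best tuning
of $(\gamma,\alpha)$ raises the constant $4/3$ to $\sqrt{8/3}$. For
general $h$, faster rates have been obtained by changing the algorithm.
The methods in \cite{ADR1,Ush} have leading constant $\sqrt2$. The proximal
methods of Upadhyaya, Berg Thomsen, Dieuleveut, and Taylor \cite{UBDT}
reach the rate $(1-\sqrt{q_0})^2$ of the triple momentum method
\cite{VFL}, which is optimal \cite{DT}.

These composite results measure strong convexity by $\mu+\rho$. However,
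$F$ can have a much larger modulus $\sigma$, because $f$ and $h$ may be
curved in different directions or in different regions. Moving a multiple
of $\|\cdot\|^2$ from one function to the other does not help, since it
leaves $\mu+\rho$ unchanged. One can fall back on results under quadratic
growth, but their constants are small. With $\kappa=\sigma/L$, they give
the rate $1-\frac{2}{3\sqrt3}\sqrt\kappa$ for \eqref{e:fista}
\cite{ADLR}, and the leading constant $2-\sqrt2$ for a heavy-ball variant
\cite{ADR2}.

We show that $\sigma$ can be used in full. It even suffices that $F$ be
$\sigma$-strongly convex relative to its minimizer. Our results are the
following.
\begin{enumerate}
\item With $\gamma=1/L$ and a new value of $\alpha$, \eqref{e:fista} has
an autonomous Lyapunov function whose rate is always strictly smaller than
\eqref{e:old}, even if $\sigma=\mu+\rho$. This rate is at most
$1/(1+\sqrt{2\kappa})$, even if $\mu=\rho=0$ (Theorem~\ref{t:1}).
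\item With a longer step, \eqref{e:fista} has rate
$1-\sqrt{8\kappa/3}+O(\kappa^{3/4})$ (Theorem~\ref{t:2}). Hence the best
constant of the smooth case \cite{PT} survives both the non-smooth term
and the weaker hypothesis.
\item The constants $\sqrt2$ and $\sqrt{8/3}$ cannot be increased. We prove
this through closed-form lower bounds valid for every $\kappa$
(Theorem~\ref{t:low}).
\item A method with one gradient and one proximity operator per iteration
has rate at most $1-2\sqrt\kappa+5\kappa$ (Theorem~\ref{t:3}). The
constant $2$ is optimal among deterministic first-order methods. To our
knowledge, it had only been reached with $\mu+\rho$ in place of $\sigma$.
\end{enumerate}

Section~\ref{s:not} fixes the notation and proves a descent inequality.
Section~\ref{s:main} contains the Lyapunov analysis of \eqref{e:fista}, and
Section~\ref{s:low} the lower bounds. Section~\ref{s:opt} treats the faster
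method, and Section~\ref{s:ex} compares the rates on an example.

\section{Notation and preliminaries}\label{s:not}
We write $\scal{\cdot}{\cdot}$ for the scalar product of $\HH$ and
$\Gamma_0(\HH)$ for the set of proper lower semicontinuous convex
functions. For $h\in\Gamma_0(\HH)$ and $\gamma>0$, the point
$z=\prox_{\gamma h}x$ is characterized by $(x-z)/\gamma\in\partial h(z)$.
Let $f$ be convex with $L$-Lipschitz gradient, and set
$D_f(x,y)=f(x)-f(y)-\scal{\nabla f(y)}{x-y}$. Then (see
\cite[Section~18.5]{BC})
\begin{equation}\label{e:smooth}
\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le D_f(x,y)\le\frac L2\|x-y\|^2.
\end{equation}
Given $y\in\HH$ and $v\in\partial h(z)$, the \emph{linearization at
$(y,z,v)$} is the decomposition $f+h=A+D+B$, where
\[
D=D_f(\cdot,y)\ge0,\qquad B=h-h(z)-\scal{v}{\cdot-z}\ge0,
\]
and $A$ is the sum of the two affine minorants. Its gradient is
$\nabla f(y)+v$, and $B(z)=0$. If $\xi=\sum_ic_iw_i$, with
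$w_i\in\dom h$ and real coefficients satisfying $\sum_ic_i=1$, then
\begin{equation}\label{e:aff}
f(\xi)+\sum_ic_ih(w_i)=A(\xi)+D(\xi)+\sum_ic_iB(w_i).
\end{equation}
The next inequality will allow step-sizes larger than $1/L$.

\begin{proposition}\label{p:desc}
Let $b>0$, let $r\ge b/(1+b)$, and set $m=(1+b)^2-b^2/r>0$. For all
$\xi,\xi^+,y\in\HH$,
\[
D_f(\xi^+,y)-rD_f(\xi,y)\le\frac{L}{2m}\|(1+b)\xi^+-b\xi-y\|^2.
\]
\end{proposition}
\begin{proof}
Set $D=D_f(\cdot,y)$, $g=\nabla D(\xi)$, and $g^+=\nabla D(\xi^+)$. By
\eqref{e:smooth},
\begin{align*}
D(\xi^+)-D(\xi)&\le\scal{g^+}{\xi^+-\xi}-\tfrac1{2L}\|g^+-g\|^2,\\
D(\xi^+)&\le\scal{g^+}{\xi^+-y}-\tfrac1{2L}\|g^+\|^2,\\
-D(\xi)&\le-\tfrac1{2L}\|g\|^2.
\end{align*}
We add these with the weights $b$, $1$, and $c=(1+b)r-b\ge0$. Since
$b\|g^+-g\|^2+c\|g\|^2\ge\frac{bc}{b+c}\|g^+\|^2$ and
$1+\frac{bc}{b+c}=\frac m{1+b}$, we get
\[
(1+b)\big(D(\xi^+)-rD(\xi)\big)\le
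\scal{g^+}{(1+b)\xi^+-b\xi-y}-\frac{m\|g^+\|^2}{2L(1+b)}.
\]
Maximizing the right-hand side over $g^+$ gives the claim.
\end{proof}

\section{Main results}\label{s:main}
\begin{problem}\label{prob}
Let $L>0$, $\mu\in[0,L[$, $\rho\ge0$, and $\sigma>0$, with
$\sigma\ge\mu+\rho$, and set $\kappa=\sigma/L$. Let $f\colon\HH\to\RR$ be
$\mu$-strongly convex with $L$-Lipschitz gradient, and let
$h\in\Gamma_0(\HH)$ be $\rho$-strongly convex. Assume that $F=f+h$ has a
minimizer $x^*$ such that, for all $x\in\HH$ and $\lambda\in\,]0,1[$,
\begin{equation}\label{e:star}
F(\lambda x+(1-\lambda)x^*)\le\lambda F(x)+(1-\lambda)F(x^*)
-\frac\sigma2\lambda(1-\lambda)\|x-x^*\|^2.
\end{equation}
The task is to find $x^*$.
\end{problem}

The values $\mu=\rho=0$ are allowed. Condition \eqref{e:star} holds
whenever $F$ is $\sigma$-strongly convex; it is a form of the quasi-strong
convexity of \cite{NNG}. Under the hypotheses of \cite{BA}, it holds with
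$\sigma=\mu+\rho$.

Our algorithms commute with translations, and they are unaffected when an
affine function is moved from $f$ to $h$. Since
$-\nabla f(x^*)\in\partial h(x^*)$, we may and do assume that
\begin{equation}\label{e:norm}
x^*=0,\qquad f\ge f(0)=0,\qquad h\ge h(0)=0.
\end{equation}

\begin{proposition}\label{p:basic}
In the setting of Problem~\ref{prob}, let $x\in\dom h$.
\begin{enumerate}
\item[(i)] If $A\le F$ is affine and $\phi=F-A$, then
\[
(\forall\eta>0)\quad
\phi(0)+\frac{\phi(x)}{\eta}\ge\frac{\sigma}{2(1+\eta)}\|x\|^2.
\]
\item[(ii)] $F(x)\ge\frac\sigma2\|x\|^2$.
\item[(iii)] $f(x+v)\le2f(x)+L\|v\|^2$ for every $v\in\HH$.
\item[(iv)] If $\gamma\ge1/L$, then
$\|x-\prox_{\gamma h}(x-\gamma\nabla f(x))\|^2\le2\gamma^2LF(x)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): By \eqref{e:star},
$0\le\phi(\lambda x)\le\lambda\phi(x)+(1-\lambda)\phi(0)
-\frac\sigma2\lambda(1-\lambda)\|x\|^2$. Divide by $1-\lambda$ and take
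$\lambda=1/(1+\eta)$.

(ii): Take $A=0$ in (i), multiply by $\eta$, and let $\eta\to+\infty$.

(iii): By \eqref{e:smooth} and \eqref{e:norm},
$\|\nabla f(x)\|^2\le2Lf(x)$. Hence
$\scal{\nabla f(x)}{v}\le f(x)+\frac L2\|v\|^2$, and we conclude by
\eqref{e:smooth}.

(iv): Let $d$ be the vector inside the norm. Since
$d/\gamma-\nabla f(x)\in\partial h(x-d)$ and $h\ge0$, we have
$h(x)\ge\scal{d/\gamma-\nabla f(x)}{d}\ge\|d\|^2/(2\gamma)-\gamma Lf(x)$.
It remains to use $\gamma L\ge1$.
\end{proof}

We now define the inertial parameter, the rate, and the quadratic part of
the Lyapunov function. Let $\theta\in\,]0,1]$ and $q>0$. By monotonicity,
there is a unique $u\in\,]0,1[$ such that
\begin{equation}\label{e:u}
(1-u)(1-\theta u^2)=qu.
\end{equation}
Set
\begin{equation}\label{e:par}
\begin{gathered}
p=\frac1{1+\theta u(1-u)},\qquad r=\theta up,\qquad\alpha=ur,\\
S(x,y)=\frac\theta r\|y-rx\|^2-qp\|x\|^2.
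\end{gathered}
\end{equation}
These definitions give $0<\alpha<r<1$, $4/5\le p<1$, and
\begin{equation}\label{e:rel}
\begin{gathered}
p=1+\alpha-r,\qquad q=\frac1u-\frac1p,\qquad 1-r=(1-\theta u^2)p,\\
\frac{\theta(1-r)^2}{r}=qp\,\frac{1-\theta u^2}{1-u}.
\end{gathered}
\end{equation}

\begin{proposition}\label{p:alg}
The following hold.
\begin{enumerate}
\item[(i)] If $x,y,x^+\in\HH$ and $y^+=x^++\alpha(x^+-x)$, then
\[
S(x^+,y^+)-rS(x,y)=\|x^+-rx\|^2-\theta\|y-rx\|^2+qr(1-r)\|x\|^2.
\]
\item[(ii)] $\theta(1/r-1)\ge\sqrt{2q(1+\sqrt{1-\theta})}$.
\item[(iii)] If $q\ge1-\theta$, then $S(x,x)\le q\|x\|^2$.
\item[(iv)] If $\theta=1$, then $1-r\le\sqrt{2q}$ and
$1-\alpha\le\frac32(1-r)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): We have $y^+-rx^+=px^+-\alpha x$. Moreover,
\[
\frac{\theta p^2}{r}-qp=1,\qquad\frac{\theta p\alpha}{r}=r,\qquad
\frac{\theta\alpha^2}{r}=\frac{r\alpha}{p}=r^2-qr\alpha.
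\]
Thus $S(x^+,y^+)=\|x^+-rx\|^2-qr\alpha\|x\|^2$. Subtract $rS(x,y)$ and use
$p-\alpha=1-r$.

(ii): By \eqref{e:u} and the Cauchy--Schwarz inequality,
\begin{align*}
\theta^2\Big(\frac1r-1\Big)^2&=q\,\frac{1-\theta u^2}{u(1-u)}
=q\Big(\frac1u+\frac{1-\theta}{1-u}+\theta\Big)\\
&\ge q\big((1+\sqrt{1-\theta})^2+\theta\big)=2q(1+\sqrt{1-\theta}).
\end{align*}

(iii): By \eqref{e:rel},
$S(x,x)=qp\big(\theta u+\frac{(1-\theta)u}{1-u}\big)\|x\|^2$. By
\eqref{e:u}, the parenthesis is at most $\theta u+1-\theta u^2=1/p$.

(iv): Here $(1-r)^2\le(1-u^2)^2=qu(1+u)\le2q$ and
$1-\alpha=(1-u)(1+2u)p\le\frac32(1-u^2)p$.
\end{proof}

\begin{theorem}\label{t:1}
In the setting of Problem~\ref{prob}, define $p,r,\alpha$ by
\eqref{e:u}--\eqref{e:par} with
\[
\theta=\frac{L-\mu}{L+\rho}\quad\text{and}\quad q=\frac{\sigma}{L+\rho}.
\]
Let $(x_k,y_k)_{k\in\NN}$ be generated by \eqref{e:fista} with
$\gamma=1/L$, $x_0\in\dom h$, and $y_0\in\HH$. Then the function
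\[
\Phi(x,y)=F(x)-F(x^*)-\frac{\sigma p}{2}\|x-x^*\|^2
+\frac{L-\mu}{2r}\|y-x^*-r(x-x^*)\|^2
\]
satisfies $\Phi(x,y)\ge(1-p)(F(x)-F(x^*))$ and
\[
(\forall k\in\NN)\quad\Phi(x_{k+1},y_{k+1})\le r\,\Phi(x_k,y_k).
\]
Moreover, with $q_0$ as in \eqref{e:old},
\begin{equation}\label{e:rate1}
r\le\Bigg(1+\frac{\sqrt{2q(1+\sqrt{q_0})}}{1-q_0}\Bigg)^{-1}
<1-\sqrt{q_0}\qquad\text{and}\qquad r\le\frac1{1+\sqrt{2\kappa}}.
\end{equation}
\end{theorem}
\begin{proof}
The lower bound on $\Phi$ follows from Proposition~\ref{p:basic}(ii). The
point $x_{k+1}$ minimizes the $(L+\rho)$-strongly convex function
\[
f(y_k)+\scal{\nabla f(y_k)}{\cdot-y_k}+\frac L2\|\cdot-y_k\|^2+h,
\]
which lies between $F$ and $F+\frac{L-\mu}2\|\cdot-y_k\|^2$. Comparing its
values at $x_{k+1}$ and $rx_k$, and then using \eqref{e:star}, we obtain
\begin{multline*}
F(x_{k+1})+\frac{L+\rho}2\|x_{k+1}-rx_k\|^2-\frac{L-\mu}2\|y_k-rx_k\|^2\\
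\le F(rx_k)\le rF(x_k)-\frac\sigma2r(1-r)\|x_k\|^2.
\end{multline*}
Since $\Phi(x,y)=F(x)+\frac{L+\rho}2S(x,y)$, Proposition~\ref{p:alg}(i)
turns this into the asserted decrease.

The first bound in \eqref{e:rate1} is Proposition~\ref{p:alg}(ii), as
$\theta=1-q_0$. The strict inequality follows from
\[
\frac1{1-\sqrt{q_0}}=1+\frac{\sqrt{q_0}(1+\sqrt{q_0})}{1-q_0}
\quad\text{and}\quad 2q>q_0(1+\sqrt{q_0}).
\]
The last bound follows from $q/\theta^2\ge q/\theta\ge\kappa$.
\end{proof}

\begin{remark}
Testing the proximal step at a convex combination of $x_k$ and $x^*$ is
classical \cite{Beck,CP}. The negative quadratic term in $\Phi$ is what
raises the leading constant from $1$ to $\sqrt2$. This idea comes from the
heavy-ball energy of Aujol, Dossal, and Rondepierre \cite{ADR1}.
\end{remark}

The negative term costs only an absolute constant in the final estimate.

\begin{corollary}
In Theorem~\ref{t:1}, take $y_0=x_0$. Then, for every $k\in\NN$,
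\[
\frac\sigma2\|x_k-x^*\|^2\le F(x_k)-F(x^*)\le15\,r^k\big(F(x_0)-F(x^*)\big).
\]
\end{corollary}
\begin{proof}
Let $\Delta=F(x_0)$. Propositions~\ref{p:alg}(iii) and \ref{p:basic}(ii)
give $\Phi(x_0,x_0)\le2\Delta$. Hence, for $k\ge1$,
\[
\Big(F(x_k)-\frac{\sigma p}2\|x_k\|^2\Big)
+\frac{L-\mu}{2r}\|px_k-\alpha x_{k-1}\|^2\le2\Delta r^k,
\]
and both summands are nonnegative. Put $a_k=r^{-k/2}\|x_k\|$ and
$c=\frac2p\sqrt{r\Delta/(L-\mu)}$. Since $u<p$, we have $\alpha/p\le r$,
so $a_k\le\sqrt r\,a_{k-1}+c$. By induction,
$a_k\le\max\{a_0,2c/(1-r)\}$. Now $\frac{\sigma p}2a_0^2\le\Delta$ and, by
\eqref{e:rel},
\[
\frac{\sigma p}2\Big(\frac{2c}{1-r}\Big)^2
=\frac{8qr\Delta}{\theta p(1-r)^2}
=\frac{8(1-u)\Delta}{p^2(1-\theta u^2)}\le\frac{25}2\Delta.
\]
Therefore $F(x_k)\le(2+25/2)\Delta r^k$.
\end{proof}

We turn to longer steps. The Lyapunov function will evaluate $f$ at a point
outside the segment $[x_k,x_{k+1}]$. As $h$ may be infinite there, we
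extrapolate its values instead.

\begin{theorem}\label{t:2}
In the setting of Problem~\ref{prob}, suppose that $\kappa\le10^{-6}$. Set
\[
\eta=\Big(\frac{8\kappa}3\Big)^{1/4},\qquad\gamma=\frac4{3(1+\eta)L},
\]
and define $u,p,r,\alpha,S$ by \eqref{e:u}--\eqref{e:par} with $\theta=1$
and $q=\gamma\sigma/(1+\eta)$. Then
\begin{equation}\label{e:rate2}
r\le\Big(1+\frac{\sqrt{8\kappa/3}}{1+\eta}\Big)^{-1}
=1-\sqrt{8\kappa/3}+O(\kappa^{3/4}),
\end{equation}
and the iterates of \eqref{e:fista} with $y_0=x_0\in\dom h$ satisfy
\[
(\forall k\in\NN)\quad
F(x_k)-F(x^*)\le\frac5\eta\,r^k\big(F(x_0)-F(x^*)\big).
\]
\end{theorem}
\begin{proof}
\emph{Step 1: constants.} Put $\delta=1-r$. Since
$\sqrt{2q}=\eta^2/(1+\eta)$, Proposition~\ref{p:alg}(ii) gives
\eqref{e:rate2}, and Proposition~\ref{p:alg}(iv) gives
\begin{equation}\label{e:delta}
\delta\le\frac{\eta^2}{1+\eta},\qquad1-\alpha\le\frac32\delta.
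\end{equation}
Let $b>0$ be such that $t=b+(1-\alpha)/2$ satisfies $t(1+b)=1/2$. Then
$b(1+t)=\alpha/2$. Set
\[
m=(1+b)^2-\frac{b^2}r,\quad a=\frac{\gamma L}m,\quad
\lambda=\frac{\gamma L\delta}\eta,\quad\nu=\frac a4+\Big|t-\frac a2\Big|.
\]
We claim that
\begin{equation}\label{e:cond}
\tfrac54a+|2t-a|+\lambda\le1.
\end{equation}
Indeed, $\eta\le0.041$ and $\delta\le0.002$. From
$b(1+b)\le\frac12\le t(1+t)$ we get $b\le(\sqrt3-1)/2\le t$, and
$t-b\le\frac34\delta$. Hence $0.36\le b\le t\le0.37$, $m\ge1.7$,
$a\le0.8$, $\nu\le1$, and $\lambda\le\frac43\eta\le0.055$. Thus
$\frac14a+2t+\lambda\le1$. Next, $(1+2b)(1+2t)=2+\alpha$, so
\[
m(1+2t)=2+\alpha-(1+2t)b^2\delta/r\ge3-2\delta.
\]
By \eqref{e:delta}, it follows that
\[
\frac{\frac94a+\lambda}{1+2t}
\le\gamma L\Big(\frac{9}{4(3-2\delta)}+\frac{3\delta}{4\eta}\Big)
\le\frac{3\gamma L}4\Big(1+\delta+\frac\delta\eta\Big)\le1.
\]
These two bounds prove \eqref{e:cond}.

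\emph{Step 2: the Lyapunov inequality.} For $x,w\in\dom h$ and $y\in\HH$,
define
\begin{align*}
E(x,w)&=f((1+t)x-tw)+(1+t)h(x)-th(w),\\
\Psi(x,y,w)&=2\gamma E(x,w)+S(x,y)+q\delta\|x\|^2\\
&\qquad+t(1-u)\|y-x\|^2-\nu\|y-w\|^2.
\end{align*}
Fix $k$ and write $(x,y,x^+,y^+)=(x_k,y_k,x_{k+1},y_{k+1})$. We show that
\begin{equation}\label{e:lyap2}
(\forall w\in\dom h)\quad\Psi(x^+,y^+,w)\le r\,\Psi(x,y,x^+).
\end{equation}
Put $e=y-x^+$, $e^+=y^+-w$, $\xi=(1+t)x-tx^+$, and $\xi^+=(1+t)x^+-tw$.
The definitions of $y^+$, $b$, and $t$ give
\begin{align}
(1+b)\xi^+-b\xi-y&=-(e-e^+/2),\label{e:id1}\\
\xi^+-r\xi&=x^+-rx+te^++tr(1-u)(x^+-x).\label{e:id2}
\end{align}
Consider the linearization at $(y,x^+,e/\gamma-\nabla f(y))$, for which
$\nabla A=e/\gamma$. By \eqref{e:aff},
$E(x^+,w)\le A(\xi^+)+D(\xi^+)$ and $E(x,x^+)\ge A(\xi)+D(\xi)$. Thus
\[
E(x^+,w)-rE(x,x^+)\le\frac1\gamma\scal{e}{\xi^+-r\xi}+\delta A(0)
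+D(\xi^+)-rD(\xi).
\]
We bound the terms on the right. Proposition~\ref{p:desc} and
\eqref{e:id1} yield
\[
2\gamma\big(D(\xi^+)-rD(\xi)\big)\le a\|e-e^+/2\|^2.
\]
For $\phi=F-A$ we have $\phi(0)=-A(0)$ and
$\phi(x^+)=D(x^+)\le\frac L2\|e\|^2$. Hence Proposition~\ref{p:basic}(i)
yields
\[
2\gamma\delta A(0)\le\lambda\|e\|^2-q\delta\|x^+\|^2.
\]
For the scalar product we use \eqref{e:id2} together with
\begin{align*}
2\scal{e}{x^+-rx}&=rS(x,y)-S(x^+,y^+)+qr\delta\|x\|^2-\|e\|^2,\\
2r\scal{e}{x^+-x}&\le r\|y-x\|^2-r\|x^+-x\|^2
\le r\|y-x\|^2-\|y^+-x^+\|^2.
\end{align*}
The first line follows from Proposition~\ref{p:alg}(i), and the second uses
$\alpha^2\le r$. Adding these estimates, we find
\begin{align*}
&\Psi(x^+,y^+,w)-r\Psi(x,y,x^+)\\
&\quad\le(a+\lambda+r\nu-1)\|e\|^2+(2t-a)\scal{e}{e^+}
+\Big(\frac a4-\nu\Big)\|e^+\|^2\\
&\quad\le\big(\tfrac54a+|2t-a|+\lambda-1\big)\|e\|^2,
\end{align*}
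where we used $2|\scal{e}{e^+}|\le\|e\|^2+\|e^+\|^2$. Now \eqref{e:lyap2}
follows from \eqref{e:cond}.

\emph{Step 3: conclusion.} Set $\Psi_k=\Psi(x_k,y_k,x_{k+1})$, which is a
fixed function of $(x_k,y_k)$. The choice $w=x_{k+2}$ in \eqref{e:lyap2}
gives $\Psi_{k+1}\le r\Psi_k$. Next take $w=rx^+$. By \eqref{e:norm}, $f$
and $h$ are nondecreasing along rays from $0$, so $E(x^+,rx^+)\ge F(x^+)$.
Since $\nu\le1/r$ and $p\le1$, we get
\[
r\Psi_k\ge2\gamma F(x_{k+1})-q\|x_{k+1}\|^2
\ge\frac{2\gamma\eta}{1+\eta}F(x_{k+1}).
\]
Finally, Proposition~\ref{p:basic}(iii)--(iv) gives
\[
E(x_0,x_1)\le\big(2+2(t\gamma L)^2\big)F(x_0)\le\tfrac52F(x_0),
\]
and $S(x_0,x_0)\le q\|x_0\|^2\le2\gamma F(x_0)$. Hence
$\Psi_0\le8\gamma F(x_0)$, and the result follows since $4(1+\eta)\le5$.
\end{proof}

\section{Optimality of the parameters}\label{s:low}
Fix $L$ and $\sigma$. Let $R(\gamma,\alpha)$ be the supremum of
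$\limsup_k\|x_k-x^*\|^{2/k}$ along \eqref{e:fista}, taken over all Hilbert
spaces, all starting points, and all instances of Problem~\ref{prob} with
$\mu=0$ and $\rho=\sigma$. These instances also satisfy the hypotheses of
\cite{BA}. By Proposition~\ref{p:basic}(ii), a lower bound on $R$ applies
to function values as well.

The leading terms below agree with those found for smooth functions in
\cite{PT}. Self-similar trajectories are used in \cite{PS,PT}, where they
are mixtures of planar spirals. We use translates of a Gaussian, which
give a closed formula.

\begin{theorem}\label{t:low}
Let $\gamma>0$ and $\alpha\ge0$. Set
$\varepsilon=\gamma\sigma/(1+\gamma\sigma)$, and let $s\in\,]0,1[$ solve
$s^2(2-s)=\varepsilon$. Then
\begin{enumerate}
\item[(i)] $R(\gamma,\alpha)\ge(1-s)^3(1+s)\ge1-\sqrt{2\varepsilon}-\varepsilon$.
In particular, $R(1/L,\alpha)\ge1-\sqrt{2\kappa}-\kappa$.
\item[(ii)] $R(\gamma,\alpha)\ge1-\sqrt{8\kappa/3}-5\kappa$.
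\end{enumerate}
\end{theorem}
\begin{proof}
Put $\vartheta=1-\varepsilon=(1-s)(1+s-s^2)$. For $f=0$ and
$h=\frac\sigma2\|\cdot\|^2$ on $\RR^2\simeq\mathbb C$, the algorithm reads
$x_{k+1}=\vartheta y_k$. Hence $R\ge|z|^2$ for each root $z$ of
\[
\chi(z)=z^2-\vartheta(1+\alpha)z+\vartheta\alpha
=\varepsilon z^2-\vartheta(1-z)(z-\alpha).
\]

(i): Let $\omega=\sqrt{1-s^2}$ and $\tau=(1-s)\omega$, so that
$\tau^2=(1-s)^3(1+s)$. If $\vartheta\alpha\ge(1-s)^2$, then some root of
$\chi$ satisfies $|z|^2\ge(1-s)^2\ge\tau^2$. Suppose now that
$\vartheta\alpha<(1-s)^2$.

In $\HH=L^2(\RR)$, let $\psi$ be the unit vector that is a positive
multiple of $\zeta\mapsto\omega^{2\zeta^2}$. For $k\in\mathbb Z$, define
\[
x_k=\tau^k\psi(\cdot-k),\quad y_k=x_k+\alpha(x_k-x_{k-1}),\quad
v_k=\vartheta y_{k-1}-x_k.
\]
With $K(j)=\tau^j\omega^{j^2}$, we have
$\scal{x_{k+j}}{x_k}=\tau^{2k}K(j)$. Hence
$\scal{v_{k+j}}{x_k}=\tau^{2k}c(j)$, where
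\begin{align*}
c(j)&=\vartheta(1+\alpha)K(j-1)-\vartheta\alpha K(j-2)-K(j)\\
&=K(j-1)\big[\vartheta(1+\alpha)-\vartheta\alpha\tau^{-1}\omega^{3-2j}
-\tau\omega^{2j-1}\big].
\end{align*}
The values $K(1)=(1-s)(1-s^2)$, $K(-1)=\frac1{1-s}$, and
$K(-2)=\frac{1+s}{1-s}$ give
\[
c(0)=c(1)=\frac{s}{1-s}\big((1-s)^2-\vartheta\alpha\big)>0.
\]
Both the bracket and $\log K$ are concave functions of $j\in\RR$. Thus
$\{c>0\}$ is an interval on which $\log c$ is concave. Since $c(0)=c(1)$,
it follows that $c(j)\le c(0)$ for every integer $j$.

Let $g=\sup_{j\ge1}\scal{v_j}{\cdot}$. Since $v_j\to0$, this function is
convex, continuous, and nonnegative, and $g(0)=0$. For $k\ge1$ we have
shown that $g(x_k)=\scal{v_k}{x_k}$, so $v_k\in\partial g(x_k)$. Take $f=0$
and $h=\frac\sigma2\|\cdot\|^2+g/(\gamma\vartheta)$. Then $x^*=0$ and
\[
(\forall k\in\NN)\quad
y_k-x_{k+1}=\gamma\sigma x_{k+1}+v_{k+1}/\vartheta
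\in\gamma\partial h(x_{k+1}).
\]
So $(x_k,y_k)_{k\in\NN}$ is generated by \eqref{e:fista}, and
$R\ge\tau^2$.

For the second inequality, note that $\tau^2\ge1-2s$ and
$2s^2=\varepsilon+s^3\le\varepsilon(1+s)$. The latter implies
$2s\le\sqrt{2\varepsilon}+\varepsilon$.

(ii): For $f=\frac L2|\cdot|^2$ and $h=\frac\sigma2|\cdot|^2$ on $\RR$, we
have $x_{k+1}=-\beta y_k$, where $\beta=(\gamma L-1)/(1+\gamma\sigma)$. If
$\beta(1+2\alpha)\ge1$, then $z^2+\beta(1+\alpha)z-\beta\alpha$ has a root
$z\le-1$, and $R\ge1$. Otherwise, since $1+\beta\ge\varepsilon/\kappa$,
\begin{equation}\label{e:stab}
\varepsilon\le\kappa\,\frac{2+2\alpha}{1+2\alpha}
=\frac{4\kappa}3\Big(1+\frac{1-\alpha}{2+4\alpha}\Big)\le2\kappa.
\end{equation}
If $\alpha>1-7\sqrt\kappa$, then \eqref{e:stab} gives
$\sqrt{2\varepsilon}\le\sqrt{8\kappa/3}\,(1+\frac74\sqrt\kappa)
\le\sqrt{8\kappa/3}+3\kappa$, and we conclude by (i). If
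$\alpha\le1-7\sqrt\kappa$, then $\kappa\le1/49$ and $\vartheta\ge1/2$. For
$z_0=1-\sqrt{\kappa/2}$ we obtain
$\chi(z_0)\le2\kappa-3\kappa/\sqrt2<0<\chi(1)$. Hence
$R\ge z_0^2\ge1-\sqrt{2\kappa}$.
\end{proof}

\section{Reaching the optimal leading constant}\label{s:opt}
To go beyond $\sqrt{8/3}$ with constant parameters, the algorithm has to
change. Consider
\begin{equation}\label{e:pogm}
(\forall k\in\NN)\quad
\begin{cases}
y_{k+1}=\prox_{\gamma h}\big(y_k+\alpha(y_k-x_k)-\gamma\nabla f(y_k)\big)\\[1mm]
x_{k+1}=\dfrac{y_{k+1}+\alpha(x_k+y_k)}{1+2\alpha}.
\end{cases}
\end{equation}
With the step-size below, this is a constant-parameter form of the proximal
optimized gradient method of Taylor, Hendrickx, and Glineur \cite{THG},
whose rate on convex problems was proved in \cite{BoA}. For $h=0$ it has
the form of the strongly convex method of \cite{PPR}, with a different
inertial parameter. What matters here is that $\nabla f$ is evaluated at
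the output of the proximity operator, so that $f$ and $h$ are linearized at
the same points.

\begin{theorem}\label{t:3}
In the setting of Problem~\ref{prob}, set
\[
\alpha=\frac1{1+3\sqrt\kappa},\qquad\gamma=\frac{1+2\alpha}L,\qquad
r=\frac{1+2\sqrt\kappa}{(1+\sqrt\kappa)(1+3\sqrt\kappa)}.
\]
Then $r\le1-2\sqrt\kappa+5\kappa$, and the iterates of \eqref{e:pogm} with
$y_0=x_0\in\dom h$ satisfy
\[
(\forall k\in\NN)\quad
F(x_k)-F(x^*)\le\Big(4+\frac1{\sqrt\kappa}\Big)r^k\big(F(x_0)-F(x^*)\big).
\]
\end{theorem}
\begin{proof}
The bound on $r$ follows from
$2r=(1+\sqrt\kappa)^{-1}+(1+3\sqrt\kappa)^{-1}$ and
$(1+c)^{-1}\le1-c+c^2$ for $c\ge0$. Put $s=\sqrt\kappa/(1+\sqrt\kappa)$.
Then
\begin{equation}\label{e:s}
\alpha=\frac{1-s}{1+2s}\le r=\frac{1-s^2}{1+2s},\qquad s^2\le\kappa r,
\qquad\frac{s^2}{1+2s}\le\frac\kappa{1+4\sqrt\kappa}.
\end{equation}
All iterates belong to the convex set $\dom h$. For $x,y,w\in\dom h$,
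define
\begin{align*}
T(x,y)&=\frac{1+s}{2(1+2s)}\|(1+2s)y-x\|^2-\frac{s^2}{1+2s}\|x\|^2,\\
P(y)&=\max\Big\{0,\frac\sigma2\|y\|^2-D_f(0,y)\Big\},\\
E(x,y,w)&=f(x+y-w)+h(x)+h(y)-h(w)-\frac L2\|y-w\|^2,\\
\Theta(x,y,w)&=E(x,y,w)+(1-r)P(y)+\frac L2T(x,y).
\end{align*}
Fix $k$ and write $(x,y,x^+,y^+)=(x_k,y_k,x_{k+1},y_{k+1})$. We show that
\begin{equation}\label{e:lyap3}
(\forall w\in\dom h)\quad\Theta(x^+,y^+,w)\le r\,\Theta(x,y,x^+)
\end{equation}
by treating the three terms of $\Theta$ in turn.

\emph{The term $E$.} Put $e=y-x^+$ and $e^+=y^+-w$. By \eqref{e:pogm},
$y+\alpha(y-x)-y^+=\gamma Le$, so $Le-\nabla f(y)\in\partial h(y^+)$.
Consider the linearization at $(y,y^+,Le-\nabla f(y))$, for which
$\nabla A=Le$. By \eqref{e:aff} and \eqref{e:smooth},
\begin{align*}
E(x^+,y^+,w)&\le A(x^++e^+)+\frac L2\|e^+-e\|^2-\frac L2\|e^+\|^2+B(x^+),\\
E(x,y,x^+)&\ge A(x+e)-\frac L2\|e\|^2+B(x)+B(y)-B(x^+).
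\end{align*}
The first right-hand side equals $A(x^+)+\frac L2\|e\|^2+B(x^+)$, and
$A(x+e)=A(x)+L\|e\|^2$. Since $B$ is convex, $B(y^+)=0$, and
$\alpha\le r$,
\[
(1+r)B(x^+)\le\frac{(1+r)\alpha}{1+2\alpha}\big(B(x)+B(y)\big)
\le r\big(B(x)+B(y)\big).
\]
As $A(0)=-D(0)-B(0)$, we deduce
\begin{multline}\label{e:E}
E(x^+,y^+,w)-rE(x,y,x^+)\\
\le L\scal{e}{x^+-rx}+(1-r)\Big(\frac L2\|e\|^2-D(0)-B(0)\Big).
\end{multline}

\emph{The term $P$.} The nonnegative function $\phi=D_f(\cdot,y^+)+B$
differs from $F$ by an affine function and vanishes at $y^+$. Letting
$\eta\downarrow0$ in Proposition~\ref{p:basic}(i) gives
$\phi(0)\ge\frac\sigma2\|y^+\|^2$. Hence $P(y^+)\le B(0)$. Also
$P(y)+D(0)\ge\frac\sigma2\|y\|^2$ by definition. With \eqref{e:s}, this
yields
\begin{equation}\label{e:P}
P(y^+)-rP(y)-D(0)-B(0)\le-\frac{r\sigma}2\|y\|^2\le-\frac{Ls^2}2\|y\|^2.
\end{equation}

\emph{The term $T$.} We have the identity
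\begin{equation}\label{e:T}
rT(x,y)-T(x^+,y^+)=2\scal{e}{x^+-rx}+(1-r)\big(\|e\|^2-s^2\|y\|^2\big).
\end{equation}
Indeed, $(1+2s)y^+-x^+=2x^+-(1-s)(x+y)$, and both sides expand to
\[
-(1+r)\|x^+\|^2+2r\scal{x^+}{x+y}-2r\scal{x}{y}+(1-r)(1-s^2)\|y\|^2.
\]
Combining \eqref{e:E}, \eqref{e:P}, and \eqref{e:T} proves \eqref{e:lyap3}.

\emph{Conclusion.} Set $\Theta_k=\Theta(x_k,y_k,x_{k+1})$. The choice
$w=x_{k+2}$ gives $\Theta_{k+1}\le r\Theta_k$. By \eqref{e:s} and
Proposition~\ref{p:basic}(ii), the choice $w=y_{k+1}$ gives
\[
r\Theta_k\ge F(x_{k+1})-\frac{Ls^2}{2(1+2s)}\|x_{k+1}\|^2
\ge\frac{4\sqrt\kappa}{1+4\sqrt\kappa}F(x_{k+1}).
\]
It remains to check that $\Theta_0\le4F(x_0)$. Since
$x_0-x_1=(x_0-y_1)/(\gamma L)$, Proposition~\ref{p:basic}(iv) gives
$\frac L2\|x_0-x_1\|^2\le F(x_0)$. Proposition~\ref{p:basic}(iii) then
gives $E(x_0,x_0,x_1)\le3F(x_0)$. Finally, $P(x_0)\le F(x_0)$ and
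$\frac L2T(x_0,x_0)=\frac{Ls^2}2\|x_0\|^2\le rF(x_0)$.
\end{proof}

\begin{remark}
Let $\kappa<1$. Drori and Taylor \cite{DT} proved the following lower
bound. For every deterministic first-order method and every $N$, there is a
$\sigma$-strongly convex function with $L$-Lipschitz gradient, on a space
of large enough dimension, for which the output after $N$ oracle calls
satisfies $\|x_N-x^*\|\ge(1-\sqrt\kappa)^N\|x_0-x^*\|>0$. Such functions
are instances of Problem~\ref{prob} with $h=0$. Hence the best rate $r^*$
that these methods can guarantee on Problem~\ref{prob} with $\mu=\rho=0$
satisfies
\[
1-2\sqrt\kappa+\kappa\le r^*\le1-2\sqrt\kappa+5\kappa.
\]
We do not determine the term of order $\kappa$. On the subclass
$\sigma=\mu+\rho$, the methods of \cite{UBDT} remain better in that term.
\end{remark}

\section{Comparison of the rates}\label{s:ex}
As an academic example, let $U$ and $V$ be real matrices with $n$ columns,
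let $g\in\Gamma_0(\RR^n)$, and take
\[
f\colon x\mapsto\tfrac12\|Ux-z\|^2,\qquad
h\colon x\mapsto g(x)+\tfrac12\|Vx\|^2.
\]
If $g$ is the $\ell^1$ norm and $V$ is diagonal, this is an elastic net
whose quadratic penalty may act on only some coordinates. The available
moduli are
\[
\mu+\rho=\lambda_{\min}(U^\top U)+\lambda_{\min}(V^\top V),\qquad
\sigma=\lambda_{\min}(U^\top U+V^\top V).
\]
Suppose that $\ker U$ and $\ker V$ are nontrivial and meet only at $0$.
Then $\mu+\rho=0<\sigma$, so the rates $1-\sqrt{q_0}$ and
$(1-\sqrt{q_0})^2$ both equal $1$. The table lists the lower bounds on
$(1-r)/\sqrt\kappa$ given by our theorems in this situation. They are
values of the formulas, rounded down.

\begin{center}
\begin{tabular}{lcccc}
\hline
$\kappa$&$10^{-2}$&$10^{-4}$&$10^{-6}$&$\to0$\\
\hline
FISTA, $\gamma=1/L$ (Theorem~\ref{t:1})&1.23&1.39&1.41&$\sqrt2$\\
FISTA, long step (Theorem~\ref{t:2})&--&--&1.56&$\sqrt{8/3}$\\
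Algorithm \eqref{e:pogm} (Theorem~\ref{t:3})&1.60&1.95&1.99&$2$\\
\hline
\end{tabular}
\end{center}

For the rate \eqref{e:old}, the same ratio is at most $1$, even in its most
favorable case $\sigma=\mu+\rho$.

\end{document}
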